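# Stable Computations for Stepping Answer-Set Programs: An Exact Characterisation and Sharp Bounds on Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepping constructs an answer set by applying one rule at a time. An intermediate state is stable if its true atoms form an answer set of the rules applied so far. Oetsch, Pührer, and Tompits showed that a computation between two stable states can be reordered into one with stable states only, provided that the added rules are normal, convex, and absolutely tight. We replace these assumptions by an exact condition. For every k, we characterise the finite ground abstract-constraint programs for which all such computations can be reordered to have at most k consecutive unstable states. For k = 0, it follows that convexity can be omitted from the earlier theorem and that the other two assumptions can be relaxed. If the components of an extended dependency graph have at most m atoms, then k = 2^m − 2 always suffices, and k = m − 1 suffices for normal convex programs. Both bounds are attained. For fixed k and explicitly listed constraints, a reordering can be found in polynomial time whenever one exists, and recognising the programs for which one always exists is coNP-complete.

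## 1 Introduction

In answer-set programming (ASP), the meaning of a program does not depend on an order of execution, which makes errors hard to locate. The *stepping* technique of Oetsch, Pührer, and Tompits (2018) lets the programmer supply such an order. Each step selects an active rule and fixes the truth values of its atoms. The resulting sequences of states are called *computations*. They are defined for disjunctive abstract-constraint programs, which cover aggregates and choice rules.

A step may make atoms true that the rules selected so far do not justify. The state is then *unstable*, and the user has to keep track of its unfounded sets. Oetsch et al. (2018) prove two results on the existence of computations. First, every answer set can be reached, but nothing is said about how long the computation stays unstable. Second, unstable states can be avoided for normal, convex, absolutely tight programs. The second result leaves out many simple programs, such as the following.

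```
{a; b}.
c | e :- #count{1:a; 2:b} != 1.
d :- c.
c :- d.
```

This program violates all three assumptions. Yet, applying its rules from top to bottom leads to the answer set {a, b, c, d} through stable states only.

This paper strengthens both results. Roughly, the *delay* of a finite ground program is the least k such that any computation that adds rules of the program and has stable end states can be reordered to have at most k consecutive unstable states. The earlier theorem then says that normal, convex, absolutely tight programs have delay 0. We prove the following.

- A program has delay at most k if and only if it has no *k-critical set* (Theorem 2). This rests on an exact criterion for a single pair of states, which also shows that a suitable computation can be built without backtracking over stable states (Theorem 1).
- The delay is bounded in terms of the components of an extended dependency graph (Theorem 3). A component with m atoms contributes 0, m − 1, or 2^m − 2, depending on the form of its rules, and these values are best possible. The value 0 applies to the program above, and to all normal absolutely tight programs, convex or not.
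- For fixed k and explicitly listed constraints, the criterion for a pair of states is decidable in polynomial time, while having delay at most k is coNP-complete (Theorem 4).

### Outline

Section 2 recalls the framework. Section 3 gives the characterisation, Section 4 the syntactic bounds, and Section 5 the complexity results. We discuss related work in Section 6 and conclude in Section 7. The longer proofs are in the appendix.

## 2 Background

We follow Oetsch et al. (2018). The supply of ground atoms is infinite, while programs, interpretations, and states are finite. The symbol ⊂ denotes proper inclusion.

### 2.1 Abstract-Constraint Programs

An *interpretation* is a set of atoms. A *C-atom* is a pair $A=\langle D_A,C_A\rangle$ of a finite set $D_A$ of atoms, its *domain*, and a family $C_A\subseteq 2^{D_A}$ of *satisfiers*. We write $I\models A$ if $I\cap D_A\in C_A$. An atom $a$ is identified with the *elementary* C-atom $\langle\{a\},\{\{a\}\}\rangle$. We abbreviate $\langle\{a\},\{\emptyset,\{a\}\}\rangle$ by $\top_a$.

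A *C-literal* $L$ is a C-atom $A$ or its negation $\mathit{not}\,A$, which has the same domain and holds iff $A$ does not. It is *monotone* if its truth is preserved under enlarging the interpretation. It is *convex* if $I\subseteq J\subseteq I'$, $I\models L$, and $I'\models L$ imply $J\models L$.

A *rule* $r$ has a set $H(r)$ of C-atoms as its disjunctive head and a set $B(r)$ of C-literals as its conjunctive body. A *C-program* $P$ is a set of rules. By $D_{B(r)}$, $D_r$, and $D_P$ we denote the unions of the domains occurring in $B(r)$, $r$, and $P$. A program is *normal* if every head has exactly one member. It is *elementary* if all its C-atoms are, and *monotone* or *convex* if all its C-literals are.

Let $\mathit{pos}(L)$ be the union of all $W\subseteq D_L$ with $W\models L$. The *positive dependency graph* $G(P)$ has vertex set $D_P$. It has an edge $(a,b)$ whenever $a\in\mathit{pos}(A)$ and $b\in\mathit{pos}(L)$ for some $r\in P$, $A\in H(r)$, and $L\in B(r)$. If $G(P)$ is acyclic, $P$ is *absolutely tight*.

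### 2.2 External Support and Answer Sets

A rule $r$ is *active* under $I$ if $I\models B(r)$. We call it *applied* under $I$ if, in addition, $I$ satisfies a member of $H(r)$. The set of active rules of $P$ is $P^I$, and $I$ is a *model* of $P$ if all of them are applied.

We need external support only for rules $r$ applied under $I$ and sets $X\subseteq I$. In this case, the definition of Oetsch et al. reads as follows: $r$ *supports* $X$ with respect to $I$ if

- $I\setminus X\models B(r)$, and
- $X\cap D_A\neq\emptyset$ for every $A\in H(r)$ with $I\models A$.

Whether $r$ supports $X$ depends only on $I\cap D_r$ and $X\cap D_r$, and it requires $X\cap D_r\ne\emptyset$. We refer to this observation as *locality*.

A model $I$ of $P$ is an *answer set* iff every non-empty subset of $I$ is supported by a rule in $P^I$ (Oetsch et al. 2018, Corollary 1).

### 2.3 States and Computations

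A *state* is a tuple $S=\langle P_S,I_S,I^-_S,\Upsilon_S\rangle$ with the following properties. The sets $I_S$ and $I_S^-$ of true and false atoms are disjoint. Every rule of the program $P_S$ is applied under $I_S$ and has its domain within $D_S=I_S\cup I^-_S$. Finally, $\Upsilon_S$ consists of the *unfounded* sets, i.e., the subsets of $I_S$ that no rule of $P_S$ supports with respect to $I_S$.

A state is thus determined by its first three components. It is *stable* if $\Upsilon_S=\{\emptyset\}$. The *empty state* has no rules and no atoms.

A state $S'$ is a *successor* of $S$ if there is a rule $r\notin P_S$ such that
$$P_{S'}=P_S\cup\{r\},\quad I_S\subseteq I_{S'},\quad I^-_S\subseteq I^-_{S'},\quad D_{S'}=D_S\cup D_r,\quad I_S\models B(r).$$
The original definition obtains $\Upsilon_{S'}$ by updating $\Upsilon_S$. It is equivalent to ours because the update always yields a state (Oetsch et al. 2018, Corollary 2).

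A *computation* from $S_0$ to $S_n$ is a sequence $S_0,\dots,S_n$ of states in which each $S_{i+1}$ is a successor of $S_i$. It is *stable* if all its states are. These are the two results that we strengthen.

**Completeness** (Oetsch et al. 2018, Theorem 3). *Let $I$ be an answer set of $P$, and let $S$ be a state with $P_S\subseteq P$, $I_S\subseteq I$, and $I\cap I_S^-=\emptyset$. Then some computation leads from $S$ to a stable state $T$ with $P_T=P^I$ and $I_T=I$.*

**Stable computations** (Oetsch et al. 2018, Theorem 5). *Suppose a computation leads from a stable state $S$ to a stable state $T$, and $P_T\setminus P_S$ is normal, convex, and absolutely tight. Then a stable computation leads from $S$ to $T$.*

## 3 Computations with Bounded Instability

### 3.1 Extensions of States

To cover unstable initial states too, we measure stability relative to the start of a computation.

**Definition 1.** A state $T$ *extends* a state $S$ *by* $Q=P_T\setminus P_S$ if $P_S\subseteq P_T$, $I_S\subseteq I_T$, $I^-_S\subseteq I^-_T$, and $D_T=D_S\cup D_Q$. It is *stable over* $S$ if, moreover, no non-empty member of $\Upsilon_T$ is disjoint from $I_S$.

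For an integer $k\ge0$, a computation $S_0,\dots,S_n$ is *$k$-stable* if $S_n$ is stable over $S_0$ and, among any $k+1$ consecutive states, at least one is stable over $S_0$.

Suppose that $T$ extends $S$ by $Q$, and write $I=I_T$. For $R\subseteq Q$, let $S[R]$ be the state with rules $P_S\cup R$, true atoms
$$I_R=I_S\cup(I\cap D_R),$$
and false atoms $I_S^-\cup(D_R\setminus I)$. Then $S[\emptyset]=S$ and $S[Q]=T$.

The interpretations $I_R$ and $I$ agree on $D_S\cup D_R$. By locality, we may therefore evaluate support in $S[R]$ with respect to $I$. Every state of a computation from $S$ to $T$ has the form $S[R]$. For $r\in Q\setminus R$, the state $S[R\cup\{r\}]$ is a successor of $S[R]$ iff $I_R\models B(r)$.

**Lemma 1.** *Let $T$ extend $S$ by $Q$, and let $R\subseteq R'\subseteq Q$.*

*(a) $S[R]$ is stable over $S$ iff every non-empty subset of $I_R\setminus I_S$ is supported by a rule in $R$.*

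*(b) If $S$ is stable, then $S[R]$ is stable over $S$ iff it is stable.*

*(c) If $S[R']$ is stable over $S$, then there is a computation from $S[R]$ to $S[R']$.*

*Proof.* (a) A subset of $I_R\setminus I_S$ is disjoint from $D_S$, so no rule of $P_S$ supports it.

(b) Let $Y\subseteq I_R$ meet $I_S$. Some $r\in P_S$ supports $Y\cap I_S$. As $Y\cap D_r\subseteq I_S$, it also supports $Y$. Hence all unfounded sets of $S[R]$ are disjoint from $I_S$.

(c) By induction, it suffices to find a rule in $R'\setminus R$ that is active under $I_R$ whenever $R\ne R'$. Let $U=I_{R'}\setminus I_R$. If $U=\emptyset$, any rule in $R'\setminus R$ will do. Otherwise, by (a), some $r\in R'$ supports $U$. Since $U\cap D_R=\emptyset$, we have $r\notin R$. Moreover, $I\setminus U$ satisfies $B(r)$ and agrees with $I_R$ on $D_r$. ∎

By (b), a computation that starts in a stable state is $k$-stable iff it ends in a stable state and has at most $k$ consecutive unstable states. In particular, it is 0-stable iff it is stable.

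**Definition 2.** The *delay* of a C-program $P$, written $\mathit{delay}(P)$, is the least $k$ with the following property: whenever $T$ extends $S$ by a subset of $P$ and is stable over $S$, there is a $k$-stable computation from $S$ to $T$.

By Lemma 1(c), the delay exists and is at most $|P|$.

### 3.2 Blocked Sets

To regain stability, a group of rules has to justify all new true atoms that it mentions. The next definition expresses this without reference to states.

**Definition 3.** Let $Q$ be a set of rules applied under $I$, and let $X\subseteq I$. A set $E\subseteq Q$ *secures* $X$ if $X\cap D_E\neq\emptyset$ and every non-empty subset of $X\cap D_E$ is supported by a rule in $E$. The set $X$ is *$k$-blocked* in $Q$ with respect to $I$ if $X\neq\emptyset$ and no $E\subseteq Q$ with $|E|\le k+1$ secures it.

If $E$ secures $X$, then some rule of $E$ supports $X\cap D_E$ and hence, by locality, $X$ itself.

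**Theorem 1.** *Let $T$ extend $S$ by $Q$, and let $k\geq 0$. The following are equivalent.*

*(i) There is a $k$-stable computation from $S$ to $T$.*

*(ii) No subset of $I_T\setminus I_S$ is $k$-blocked in $Q$ with respect to $I_T$.*

*(iii) Whenever $R\subset Q$ and $S[R]$ is stable over $S$, there is some $R'$ with $R\subset R'\subseteq Q$ and $|R'\setminus R|\le k+1$ such that $S[R']$ is stable over $S$.*

*Proof.* (i)⇒(ii). Let $\emptyset=R_0\subset\dots\subset R_m=Q$ describe those states of the computation that are stable over $S$. Then $|R_j\setminus R_{j-1}|\le k+1$ for $1\le j\le m$.

Let $\emptyset\ne X\subseteq I_T\setminus I_S$. As $X\subseteq D_Q$, there is a least $j$ with $X\cap D_{R_j}\neq\emptyset$. Put $E=R_j\setminus R_{j-1}$, so that $X\cap D_E=X\cap D_{R_j}$. By Lemma 1(a), each non-empty subset of this set is supported by a rule in $R_j$. That rule lies in $E$, because $X$ is disjoint from $D_{R_{j-1}}$. Hence $E$ secures $X$.

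(ii)⇒(iii). Let $U=I_T\setminus I_R$. If $U=\emptyset$, add any rule of $Q\setminus R$ to $R$ and use Lemma 1(a). Otherwise, some $E\subseteq Q$ with $|E|\le k+1$ secures $U$. Put $R'=R\cup E$. As $U$ meets $D_E$ but not $D_R$, we have $R'\ne R$.

Let $\emptyset\ne Y\subseteq I_{R'}\setminus I_S$. If $Y$ meets $I_R$, then a rule of $R$ supports $Y\cap I_R$ and thus, by locality, $Y$. Otherwise $Y\subseteq U\cap D_E$, and a rule of $E$ supports $Y$. So $S[R']$ is stable over $S$.

(iii)⇒(i). Starting from $R=\emptyset$, apply (iii) until $Q$ is reached. Connect the resulting states using Lemma 1(c). Each connection has at most $k$ intermediate states. ∎

Statement (iii) means that, if a $k$-stable computation to $T$ exists, a user heading for $T$ never has to retract a state that is stable over $S$.

### 3.3 Critical Sets

We now pass from pairs of states to programs.

**Definition 4.** A set $X$ is *$k$-critical* for a C-program $P$ if there are an interpretation $I\supseteq X$ and a set $Q\subseteq P$ of rules applied under $I$ such that, with respect to $I$,

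- $X$ is an inclusion-minimal $k$-blocked set in $Q$, and
- some rule of $Q$ supports $X$.

By minimality, every non-empty proper subset of $X$ is secured. Together with the second item, this gives:
$$\text{every non-empty subset of } X \text{ is supported by a rule in } Q. \tag{1}$$
In particular, $X\subseteq D_Q$. The following is our main result.

**Theorem 2.** *For every C-program $P$ and every $k\ge0$, the following are equivalent.*

*(i) $P$ has no $k$-critical set.*

*(ii) $\mathit{delay}(P)\le k$.*

*(iii) Whenever a computation leads from a stable state $S$ to a stable state $T$ with $P_T\setminus P_S\subseteq P$, some computation from $S$ to $T$ has at most $k$ consecutive unstable states.*

*Proof.* (i)⇒(ii). Let $T$ extend $S$ by $Q\subseteq P$ and be stable over $S$. Suppose that no $k$-stable computation leads from $S$ to $T$. By Theorem 1, $I_T\setminus I_S$ contains a $k$-blocked set, and hence a minimal one, $X$. By Lemma 1(a), a rule of $Q$ supports $X$. So $X$ is $k$-critical.

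(ii)⇒(iii). This follows from Lemma 1(b).

(iii)⇒(i). Let $X$ be $k$-critical, with $I$ and $Q$ as in Definition 4. Delete from $Q$ all rules whose domain is disjoint from $X$. Then $X$ is still $k$-blocked, and (1) still holds. Put $J=(I\cap D_Q)\setminus X$ and
$$S=\langle\{a\leftarrow\ \mid a\in J\},\ J,\ D_Q\setminus I,\ \{\emptyset\}\rangle .$$
This is a stable state, and it contains no rule of $Q$.

Let $T$ be the state with rules $P_S\cup Q$, true atoms $J\cup X$, and false atoms $D_Q\setminus I$. It extends $S$ by $Q$, and $I_T$ agrees with $I$ on $D_Q$. By (1) and Lemma 1, $T$ is stable and some computation leads from $S$ to $T$. As $X=I_T\setminus I_S$ is $k$-blocked, Theorem 1 shows that no such computation is $k$-stable. Thus (iii) fails. ∎

Normality, convexity, and absolute tightness are inherited by subprograms. The theorem on stable computations therefore says that together they imply (iii) for $k=0$. Theorem 2 identifies the weakest assumption that does so.

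We also obtain a quantitative form of completeness.

**Corollary 1.** *Let $P$ have no $k$-critical set, let $I$ be an answer set of $P$, and let $S$ be a state with $P_S\subseteq P$, $I_S\subseteq I$, and $I\cap I^-_S=\emptyset$. Then a $k$-stable computation leads from $S$ to a stable state $T$ with $P_T=P^I$ and $I_T=I$.*

*Proof.* As $I$ and $I_S$ agree on $D_S$, we have $P_S\subseteq P^I$. As every singleton subset of $I$ is supported, $I\subseteq D_{P^I}$. Hence the stable state with rules $P^I$, true atoms $I$, and false atoms $I_S^-\cup(D_{P^I}\setminus I)$ extends $S$. Apply Theorem 2. ∎

For $k=0$, Definition 3 has a simple form. A single rule $r$ secures $X$ iff

- $X\cap D_r$ is non-empty and lies in the domain of every head C-atom satisfied by $I$, and
- $J\models B(r)$ for all $J$ with $I\setminus X\subseteq J\subseteq I$.

This links critical sets to the following notions of Gebser, Lee, and Lierler (2011). Let $P$ be elementary, and let $B^+(r)$ be the set of unnegated body atoms of $r$. A set $Z\subseteq X$ is *outbound* in $X$ if, for some $r\in P$, the set $H(r)$ meets $Z$ but not $X\setminus Z$, and $B^+(r)$ meets $X\setminus Z$ but not $Z$. A non-empty set $X\subseteq D_P$ is an *elementary loop* if all its non-empty proper subsets are outbound in it. The program is *head-elementary-loop-free* (HEF) if no elementary loop contains two atoms of one head.

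**Corollary 2.** *Every elementary HEF program has delay 0.*

*Proof.* Suppose $X$ is 0-critical, with $I$ and $Q$ as in Definition 4. A rule $r\in Q$ secures a set $Z\subseteq I$ iff $H(r)\cap I=\{a\}$ for some $a\in Z$ and $B^+(r)\cap Z=\emptyset$.

Each non-empty $Z\subset X$ is secured by a rule that does not secure $X$. The positive body of this rule must meet $X\setminus Z$, so $Z$ is outbound. Thus $X$ is an elementary loop.

Some $r\in Q$ supports $X$, so $H(r)\cap I\subseteq X$ and $B^+(r)\cap X=\emptyset$. As $r$ does not secure $X$, we get $|H(r)\cap X|\ge2$, a contradiction. ∎

## 4 Syntactic Bounds

We next bound the delay by conditions on individual rules. The graph $G(P)$ does not suffice for this, since Oetsch et al. (2018, Example 4) give a disjunctive program that needs an unstable state although $G(P)$ has no edges. The reason is that one disjunct can bring in true atoms that another does not mention. We record this by additional edges.

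**Definition 5.** The *extended dependency graph* $G^*(P)$ results from $G(P)$ by adding $(a,b)$ whenever some head contains C-atoms $A$ and $A'$ such that $A'$ is not elementary, $a\in\mathit{pos}(A)$, and $b\in D_{A'}\setminus D_A$. A *component* of $P$ is a strongly connected component of $G^*(P)$.

If $P$ is normal or elementary, then $G^*(P)=G(P)$.

**Definition 6.** For a component $K$ of $P$, let $P_K$ be the set of rules $r\in P$ such that $\mathit{pos}(A)$ meets $K$ for some $A\in H(r)$. We call $K$

- *head-simple* if each rule of $P_K$ has exactly one head C-atom whose domain meets $K$;
- *convex* if all body literals in $P_K$ are convex;
- *rigid* if no body literal $L$ in $P_K$ is satisfied by two sets $W\subset W'\subseteq D_L$ with $W'\setminus W\subseteq K$.

Moreover, let
$$\delta(K)=\begin{cases}0&\text{if $K$ is head-simple and rigid,}\\ |K|-1&\text{if $K$ is head-simple and convex, but not rigid,}\\ 2^{|K|}-2&\text{otherwise.}\end{cases}$$

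**Theorem 3.** *Let $P$ be a C-program and $k\ge0$. If $\delta(K)\le k$ for every component $K$ of $P$, then $\mathit{delay}(P)\le k$.*

In particular, suppose that no component has more than $m$ atoms, where $m\ge1$. Then Corollary 1 applies with $k=2^m-2$, and with $k=m-1$ if $P$ is normal and convex. Since $\delta(K)=0$ for every singleton $K$, we also get the following.

**Corollary 3.** *Suppose a computation leads from a stable state $S$ to a stable state $T$, and every component of $P_T\setminus P_S$ with at least two atoms is head-simple and rigid. Then a stable computation leads from $S$ to $T$.*

A normal absolutely tight program has singleton components only. So Corollary 3 contains the earlier theorem on stable computations and shows that its convexity assumption is unnecessary. The corollary also admits head-cycle-free disjunction of atoms, and recursion through ordinary atoms or exact cardinality constraints.

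**Example 1.** The program from the introduction corresponds to
$$\langle\{a,b\},2^{\{a,b\}}\rangle\leftarrow,\qquad c\lor e\leftarrow\langle\{a,b\},\{\emptyset,\{a,b\}\}\rangle,\qquad d\leftarrow c,\qquad c\leftarrow d .$$
Its only non-singleton component is $\{c,d\}$, which is head-simple and rigid. Hence its delay is 0.

The two non-zero values of $\delta$ cannot be lowered. Either disjunction or non-convexity alone can force the exponential one.

**Proposition 1.** *For every $m\ge2$, there are programs with a single component of $m$ atoms that are*

*(a) normal and monotone, with delay $m-1$;*

*(b) elementary, with delay $2^m-2$;*

*(c) normal, with delay $2^m-2$.*

*Proof.* Let $K=\{a_1,\dots,a_m\}$. In each of the programs below, $K$ is the only component, so Theorem 3 gives the upper bounds. For the lower bounds, consider computations from the empty state to the state $T$ that contains all rules and has $I_T=K$ and $I_T^-=\emptyset$.

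(a) Take the rules $a_1\leftarrow\top_{a_2},\dots,\top_{a_m}$ and $a_i\leftarrow a_1$ for $2\le i\le m$. The first rule supports all sets containing $a_1$, and the others support the remaining non-empty sets. So $T$ is stable. Only the first rule is active initially, and it makes all of $K$ true. For $i\geq2$, the set $\{a_i\}$ then stays unfounded until $a_i\leftarrow a_1$ is added. Hence all $m-1$ intermediate states are unstable.

(b) For each non-empty $Y\subseteq K$, take the rule $r_Y$ with head $Y$ and body $K\setminus Y$. With respect to $K$, it supports $Y$ and no other set. So $T$ is stable. Every rule has domain $K$, so after the first step each $Y$ is unfounded as long as $r_Y$ is missing. Hence all $2^m-2$ intermediate states are unstable.

(c) Choose $a_Y\in Y$, and let $r_Y$ be $a_Y\leftarrow\langle K,\{K\setminus Y,K\}\rangle$. Again, $r_Y$ has domain $K$ and supports exactly $Y$, so the argument for (b) applies. ∎

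Rigidity cannot be replaced by a more permissive condition on the kinds of body literals either.

**Proposition 2.** *Let $\Gamma$ be a set of C-literals that contains the elementary C-atoms and is closed under renaming atoms. If no $L\in\Gamma$ is satisfied by two sets $W\subset W'\subseteq D_L$, then every normal program with body literals from $\Gamma$ has delay 0. Otherwise, these programs have unbounded delay.*

*Proof.* In the first case, all components are head-simple and rigid.

In the second case, take $m$ copies $L_1,\dots,L_m$ of such a literal on disjoint domains, with corresponding sets $W_i\subset W_i'$. Put $V_i=W_i'\setminus W_i$, and let $h$ be a new atom. Let $Q$ consist of $h\leftarrow L_1,\dots,L_m$ and, for each $i$, all rules $y\leftarrow h$ with $y\in V_i$ and all rules $y\leftarrow y'$ with distinct $y,y'\in V_i$.

Let $S$ be the stable state that has the atoms of all $W_i$ as facts and the atoms of all $D_{L_i}\setminus W'_i$ false. Let $T$ extend $S$ by $Q$, making $h$ and all $V_i$ true.

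Consider a non-empty $Y\subseteq I_T\setminus I_S$. If $h\notin Y$, a rule $y\leftarrow h$ supports $Y$. If $Y$ contains some but not all atoms of a set $V_i$, a rule $y\leftarrow y'$ does. In the remaining case, $h\in Y$ and $(I_T\setminus Y)\cap D_{L_i}\in\{W_i,W_i'\}$ for all $i$, so the rule for $h$ supports $Y$. Thus $T$ is stable.

Any computation from $S$ to $T$ begins with the rule for $h$. Afterwards, each $V_i$ stays unfounded until a rule with its head in $V_i$ is added. So $\mathit{delay}(Q)\geq m$. ∎

## 5 Complexity

In this section, C-atoms are given by listing their domains and satisfiers. States are given by their first three components, and $N$ is the size of the input.

**Theorem 4.** *(a) Given $k$, a state $S$, and an extension $T$ of $S$, one can decide in time $N^{O(k+1)}$ whether a $k$-stable computation leads from $S$ to $T$, and if so, find the rule order of one. The decision problem is NP-hard, and W[2]-hard with parameter $k$, even for normal monotone rules.*

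*(b) For each fixed $k$, deciding whether $\mathit{delay}(P)\le k$ is coNP-complete. Hardness holds for normal convex programs with one non-elementary C-atom.*

*(c) For each fixed $k$, whether an interpretation is an answer set can be checked in polynomial time on programs of delay at most $k$.*

The upper bound in (b) depends on Theorem 2. A counterexample given as a pair of states would require a stability test, which is itself coNP-hard in general. For a critical set, (1) makes this test unnecessary.

## 6 Related Work

The framework and the two theorems recalled in Section 2.3 are due to Oetsch et al. (2018); see also Pührer (2014). Lemma 1(c) adapts their completeness argument, and Proposition 1(a) extends their two-atom Example 3. For elementary normal programs, their earlier version of stepping already keeps all intermediate states stable (Oetsch et al. 2011). Corollary 3 covers this class together with the absolutely tight one.

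Restricting attention to strongly connected sets of atoms is familiar from head-cycle-free programs (Ben-Eliyahu and Dechter 1994) and loop formulas (Lin and Zhao 2004). Our use of minimal blocked sets is modelled on the relation between elementary loops and minimal unfounded sets (Gebser and Schaub 2005; Gebser et al. 2011). Oetsch et al. (2018) suggested carrying elementary loops over to C-programs as a way of representing instability.

Parts (b) and (c) of Theorem 4 parallel the coNP-completeness of recognising HEF programs (Fassetti and Palopoli 2010) and the tractability of their answer-set check. Those results do not cover constraint atoms. By Corollary 2, HEF programs lie at level 0 of the hierarchy given by the delay.

The body condition for a single securing rule is a form of the *conditional satisfaction* of Son, Pontelli, and Tu (2007). The convex case of Theorem 3 uses the usual bottom-up derivation for convex constraints (cf. Liu and Truszczyński 2006). Liu et al. (2010) study a different notion of computation for normal C-programs, in which one step may apply several rules.

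Among explanation methods, the closest are the *witnesses* of Wang et al. (2023), which derive an answer set through a sequence of rule sets. A witness step has to entail only selected atoms, whereas a securing set has to justify every new true atom in its domain. For instance, $a\lor b\leftarrow$ and $a\leftarrow b$ entail $a$ but do not secure $\{a,b\}$. Justifications for programs with C-atoms are studied by Eiter and Geibinger (2023). Eiter, Geibinger, and Saribatur (2026) survey the area, including an extension of witnesses to constraint atoms.

## 7 Conclusion

We determined exactly when stepping can avoid unstable states, or limit them to $k$ in a row, both for a given pair of states and for a program as a whole. The characterisation yields a larger syntactic class with stable computations and a completeness theorem with sharp worst-case bounds for all C-programs.

Our bounds concern how long a computation stays unstable. They do not minimise the number of unfounded sets within an unstable state. Also, Theorem 4 assumes explicitly listed satisfiers, and we leave its counterpart for succinctly represented aggregates open.

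## Appendix A Remaining Proofs

For Theorem 3, we first locate critical sets in the extended dependency graph.

**Lemma 2.** *Every $k$-critical set of $P$ lies within one component of $P$.*

*Proof.* Let $X$ be $k$-critical, with $I$ and $Q$ as in Definition 4. Recall that $X\subseteq D_Q$. Suppose some atom of $X$ is not reachable in $G^*(P)$ from some $a_0\in X$. Let $Z$ consist of $a_0$ and the atoms of $X$ reachable from it. Then $\emptyset\ne Z\subset X$, and no edge leads from $Z$ to $X\setminus Z$.

By minimality of $X$, some $E\subseteq Q$ with $|E|\le k+1$ secures $Z$. Deleting the rules that support no subset of $Z$ preserves this. So assume that each rule of $E$ supports a subset of $Z$.

*Claim.* If $r\in E$ and $b\in(X\setminus Z)\cap D_r$, then $b\notin D_{B(r)}$, and $b\in D_A$ for every $A\in H(r)$ with $I\models A$.

To see this, let $r$ support $Z'\subseteq Z$, and let $A\in H(r)$ be satisfied by $I$. At least one such $A$ exists. Choose $a\in Z'\cap D_A$. Then $a\in I\cap D_A\subseteq\mathit{pos}(A)$.

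If $b\in D_L$ for some $L\in B(r)$, then $b\in I\cap D_L\subseteq\mathit{pos}(L)$. This makes $(a,b)$ an edge, which is impossible. So $b\notin D_{B(r)}$, and $b\in D_{A'}$ for some $A'\in H(r)$.

If $A'$ were elementary, it would be the true atom $b$, and support of $Z'$ would require $b\in Z'$. Hence $A'$ is not elementary. Since $(a,b)$ is not an edge, Definition 5 gives $b\in D_A$. This proves the claim.

Now let $\emptyset\ne Y\subseteq X\cap D_E$. If $Y$ meets $Z$, some $r\in E$ supports $Y\cap Z$. By the claim, $I\setminus Y$ and $I\setminus(Y\cap Z)$ agree on $D_{B(r)}$. So $r$ supports $Y$.

If $Y$ is disjoint from $Z$, choose any $r\in E$ whose domain meets $Y$. By the claim, $Y$ is disjoint from $D_{B(r)}$ and meets the domain of every satisfied head C-atom. Again, $r$ supports $Y$.

Thus $E$ secures $X$, although $X$ is $k$-blocked. ∎

**Proof of Theorem 3.** By Theorem 2, it suffices to exclude $k$-critical sets. Suppose $X$ is one, with $I$ and $Q$ as in Definition 4. By Lemma 2, $X$ lies in a component $K$. We find a set of at most $\delta(K)+1$ rules of $Q$ that secures $X$, which is a contradiction.

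*General case.* Using (1), choose one supporting rule for each non-empty subset of $X$. These at most $2^{|K|}-1$ rules secure $X$.

For the other two cases, let $K$ be head-simple, and let $r\in Q$ support some subset of $X$. Then $r\in P_K$, and the domain of each satisfied head C-atom of $r$ meets $K$. So $r$ has exactly one satisfied head C-atom $A_r$, and no other head domain of $r$ meets $K$. Consequently, for all $Y\subseteq X$,
$$r\text{ supports }Y\quad\text{iff}\quad Y\cap D_{A_r}\neq\emptyset\ \text{ and }\ I\setminus Y\models B(r).\tag{2}$$

*$K$ is head-simple and rigid.* Let $r\in Q$ support $X$. Each $L\in B(r)$ is satisfied by both $(I\setminus X)\cap D_L$ and $I\cap D_L$. Their difference $X\cap D_L$ lies in $K$, so it is empty by rigidity. Hence $X$ is disjoint from $D_{B(r)}$, and $X\cap D_r=X\cap D_{A_r}\ne\emptyset$. By (2), $\{r\}$ secures $X$.

*$K$ is head-simple and convex.* Put $X_0=X$. While $X_{i-1}\neq\emptyset$, use (1) to choose $r_i\in Q$ supporting $X_{i-1}$, and put $X_i=X_{i-1}\setminus D_{A_{r_i}}$. The sets decrease strictly, so at most $|K|$ rules are chosen.

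Let $\emptyset\ne Y\subseteq X$, and let $i$ be least with $Y\cap D_{A_{r_i}}\ne\emptyset$. Then $Y\subseteq X_{i-1}$, so
$$I\setminus X_{i-1}\subseteq I\setminus Y\subseteq I.$$
The two outer sets satisfy $B(r_i)$. By convexity, so does $I\setminus Y$. By (2), $r_i$ supports $Y$. Hence the chosen rules secure $X$. ∎

For Theorem 4, we need two tests.

**Lemma 3.** *Let $Q$ be a set of rules applied under $I$, and let $X\subseteq I$. Each of the following can be decided in time $N^{O(k+1)}$:*

*(a) whether a given $E\subseteq Q$ with $|E|\le k+1$ secures $X$;*

*(b) whether $X$ has a subset that is $k$-blocked in $Q$.*

*Proof.* (a) Let $V=X\cap D_E$. A rule $r\in E$ fails to support $Y\subseteq V$ iff at least one of the following holds:

- $(I\setminus Y)\cap D_A\notin C_A$ for an unnegated body C-atom $A$;
- $(I\setminus Y)\cap D_A\in C_A$ for a negated body C-atom $A$;
- $(I\setminus Y)\cap D_A\in\{I\cap D_A\}$ for a head C-atom $A$ satisfied by $I$.

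Each condition states membership or non-membership in an explicit list. There are at most $N^{k+1}$ ways to select one condition, with its C-atom, for each rule of $E$. The set $E$ secures $X$ iff $V\ne\emptyset$ and no selection is met by a non-empty $Y\subseteq V$. As $Y=\emptyset$ can be tested directly, it suffices to count the sets $Y\subseteq V$ that meet a given selection.

Inclusion–exclusion over the non-membership conditions reduces this to at most $2^{k+1}$ counts involving membership conditions only. For each such count, enumerate the at most $N^{k+1}$ ways of choosing one entry from each list. A choice is realised by some $Y$ iff its entries agree on overlapping domains and agree with $I$ outside $V$. It then fixes $Y$ on the domains involved and leaves the other $f$ atoms of $V$ free, so it contributes $2^f$. Different choices contribute different sets $Y$.

(b) Start with $Z=X$. As long as some $E\subseteq Q$ with $|E|\le k+1$ secures $Z$, replace $Z$ by $Z\setminus D_E$. There are at most $|X|$ rounds, each taking time $N^{O(k+1)}$ by (a).

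If $E$ secures $Z$, it also secures every subset of $Z$ that meets $D_E$. So no atom of a $k$-blocked subset of $X$ is ever removed. Conversely, a non-empty final set $Z$ is $k$-blocked. Thus $X$ has a $k$-blocked subset iff the final set is non-empty. ∎

**Proof of Theorem 4.** (a) By Theorem 1, it suffices to apply Lemma 3(b) to $I_T\setminus I_S$. The sets $E$ found there serve as the successive groups of rules in the proof of Theorem 1. By the proof of Lemma 1(c), each group can be ordered by repeatedly adding any of its remaining rules that is active. Once all atoms of $I_T$ are true, the other rules can follow in any order.

For hardness, we reduce from Set Cover, which is NP-hard and is W[2]-hard when parameterised by the size of the cover (Downey and Fellows 1999). Let $V_1,\dots,V_m$ be distinct non-empty sets with union $\{x_1,\dots,x_n\}$, where $n\geq1$. With a new atom $u$, take the normal monotone rules
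$$u\leftarrow\top_{x_1},\dots,\top_{x_n}\qquad\text{and}\qquad\langle V_j,\{V_j\}\rangle\leftarrow u\quad(1\le j\le m).$$
Let $S$ be the empty state, and let $T$ contain these rules with all their atoms true.

A computation from $S$ to $T$ must begin with the rule for $u$, which makes all atoms true. It may then continue in any order. Sets containing $u$ are supported by the first rule. Any other set is supported exactly by the rules whose $V_j$ it meets. So, after the first step, a state is stable iff the sets $V_j$ added so far form a cover. Hence a $k$-stable computation exists iff there is a cover of size at most $k$.

(b) By Theorem 2, $\mathit{delay}(P)>k$ iff there are $I$, $Q$, and $X$ as in Definition 4. By locality, we may assume $I\subseteq D_P$. Guess these three sets and check that

- the rules of $Q$ are applied under $I$ and one of them supports $X$,
- $X$ is $k$-blocked in $Q$, and
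- for each $x\in X$, the set $X\setminus\{x\}$ has no $k$-blocked subset.

For fixed $k$, this takes polynomial time by Lemma 3. So the problem is in coNP.

For hardness, let $\varphi$ be a CNF formula with non-empty clauses $F_1,\dots,F_m$. By repeating clauses, assume $m>k$. With new atoms $c_0,\dots,c_m$, let $P_\varphi$ consist of
$$r_0:\ c_0\leftarrow\top_{c_m}\qquad\text{and}\qquad c_j\leftarrow c_{j-1},\ell\quad(1\le j\le m,\ \ell\in F_j),$$
where a literal $\neg x$ is written as $\mathit{not}\,x$. This program is normal and convex, and $\top_{c_m}$ is its only non-elementary C-atom.

Suppose $\varphi$ is unsatisfiable. If the rules of $Q\subseteq P_\varphi$ are applied under a common interpretation, then $Q$ omits all rules for some clause. So $G^*(Q)$ is acyclic, and $\mathit{delay}(Q)=0$ by Theorem 3. Only such sets $Q$ can extend a state, so $\mathit{delay}(P_\varphi)=0$.

Suppose instead that a set $M$ of variables satisfies $\varphi$. For each $j\ge1$, choose a rule $r_j$ for $F_j$ whose literal $\ell$ holds in $M$. Let $S$ be the stable state with the atoms of $M$ as facts and the other variables false. Let $T$ extend $S$ by $\{r_0,\dots,r_m\}$, making all $c_j$ true.

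A non-empty $Y\subseteq\{c_0,\dots,c_m\}$ is supported by $r_j$ for the least $j$ with $c_j\in Y$. So $T$ is stable. For $j\ge1$, the rule $r_j$ is active only if $c_{j-1}$ is true, and the only other rule of $T$ containing $c_{j-1}$ is $r_{j-1}$. This forces the order $r_0,\dots,r_m$. The set $\{c_m\}$ is then unfounded in all $m$ intermediate states, and $\mathit{delay}(P_\varphi)\ge m>k$.

(c) First check that the given interpretation $I$ is a model of $P$. If no subset of $I$ is $k$-blocked in $P^I$, then every non-empty subset is secured and hence supported. So $I$ is an answer set. Conversely, if $I$ is an answer set, a minimal $k$-blocked subset of $I$ would be $k$-critical, which Theorem 2 excludes. Thus Lemma 3(b) decides the question. ∎
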